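# On the Parity of the Diffusion Time in Random Sampling of Graph Signals with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sparse input that has spread over a network can be reconstructed by $\ell_1$ minimization from the values at a few random vertices. For Erdős–Rényi networks, this has been studied after one step of the binary diffusion $I+\delta A$. This paper asks what happens after $t$ steps, and finds that the answer depends on the parity of $t$. We first prove a necessary condition on the number of samples for general diffusion matrices. Then, for Erdős–Rényi networks with $n$ vertices and at least polylogarithmic mean degree $d$, we determine the number of samples needed for $k$ random sources, up to logarithmic factors. It is $n/d^{t/2}+\sqrt{nk}$ for even $t$ and $k+n/d^{(t+1)/2}+\sqrt{nk/d}$ for odd $t$. On dense networks we find the exact constant for every even $t$: two steps have a sharp threshold at $\sqrt{\pi nk/2}$ samples, although $k\,\mathrm{polylog}\,n$ suffice after one step or three. No sampling strategy avoids this polynomial loss, but a reweighting of the decoder does.

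**Index Terms**—Graph signal processing, random sampling, basis pursuit, phase transition, non-backtracking walks.

## I. Introduction

Many signals on networks are created at a few vertices and then spread along the edges, as rumors and infections do. Observing the whole network is expensive, so one would like to locate the sources from a small sample of vertices.

Random sampling is well understood for band-limited graph signals [2], including those observed at several times of a heat diffusion [3], [4]. For inputs that are sparse on the vertex domain, ref. [5] develops reconstruction algorithms, and ref. [6] gives conditions for deconvolving heat kernels by linear programming. The closest work is that of Lai, Chai and Xu [1]. Following the theory of incoherent measurements [7], [8], they give a sufficient number of random samples for $\ell_1$ recovery. For $H=I+\delta A$ on a dense Erdős–Rényi (ER) network, their estimate is of order $k^{3/2}\log n$. In this one-step model the sampled rows are nearly independent Bernoulli vectors, for which precise bounds are known [9].

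Samples are rarely taken exactly one step after the sources appear. Further diffusion carries information about each source to more vertices, which suggests that it should help. On the other hand, $\ell_1$ methods for elliptic source problems are known to misplace sources toward the sensors [10]. This leaves three questions, which to our knowledge have not been studied for this model:

- Which property of a diffusion matrix forces $\ell_1$ minimization to use many samples?
- How does the number of samples on an ER network depend on the number of diffusion steps?
- When many samples are needed, should one change the sampling strategy or the decoder?

Our answers are as follows.

- **A necessary condition for recovery.** We bound the probability of recovery for a general diffusion matrix. In particular, every well-conditioned positive definite filter, on every graph, needs of order $\sqrt{nk}$ samples or more.
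- **The sampling threshold of ER networks.** For $H=(I+\delta A)^t$ with any fixed $t$, we prove upper and lower bounds that agree up to logarithmic factors. At this precision an even-numbered step never lowers the threshold, and it can raise it by a factor $\sqrt d$. For dense networks and even $t$, we obtain the sharp constant.
- **Sampling design and weighted recovery.** On dense networks, the loss at even times persists for every sampling set. It disappears when the sampled vertices are penalized more heavily.

**Notations.** All matrices are real, and $X^*$ is the transpose. We write $X_i$ for row $i$, $X_M$ for the rows in $M$, and $X_{MS}$ for a submatrix. The matrix $X^\circ$ is $X$ with its diagonal set to zero. The operator norm, Frobenius norm, largest absolute entry and largest Euclidean column norm are $\|X\|$, $\|X\|_F$, $\|X\|_{\max}$ and $\|X\|_{1\to2}$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

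Positive constants $c,C$ depend only on the parameters declared fixed, and $L$ denotes a factor $(\log n)^C$. All three may change from line to line. In the theorems, $L_0=(\log n)^{C_0}$, where $C_0$ is chosen last and is sufficiently large compared with all other exponents.

## II. Problem Formulation

### A. Network and Diffusion Model

Let $A$ be the adjacency matrix of a graph on $n$ vertices, with degrees $d_i$. An input $\alpha\in\mathbb R^n$ generates the signal $H\alpha$, where $H$ is a known $n\times n$ diffusion matrix. We denote the support of $\alpha$ by $S$, its size by $k$, and its signs by $\sigma\in\{\pm1\}^S$.

A *random input* has a uniformly random support of size $k$ and independent uniform signs, all independent of the network and of the samples. Its magnitudes are arbitrary.

### B. Recovery Problem

Unless stated otherwise, the sampling set $M$ is a uniformly random set of $m\ge1$ vertices. We put $\rho=m/n$. Drawing with replacement, as in [1], produces such a set with a random size. We say that $\alpha$ is *recovered* if it is the unique solution of
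$$
(P_1)\qquad \min_{\alpha'}\|\alpha'\|_1\quad\text{s.t.}\quad H_M\alpha'=H_M\alpha .
$$
By [11, Theorem 4.30], recovery is equivalent to each of the following conditions.

- **(N)** $|\langle\sigma,w_S\rangle|<\|w_{S^c}\|_1$ for every nonzero $w\in\ker H_M$.
- **(D)** $H_{MS}$ is injective, and some $\gamma=H_M^*\lambda$ satisfies $\gamma_S=\sigma$ and $\|\gamma_{S^c}\|_\infty<1$.

By (N), recovery is preserved when samples are added or sources are deleted. We call this property *monotonicity*.

## III. Main Result

The decoder fails when each sample can be explained cheaply by false sources that hardly affect the other samples. In the following definition, column $i$ of $Q$ is the false input used to explain sample $i$.

**Definition 1 (Peak Parameter).** Let $F,Q$ be $n\times n$ matrices such that $\operatorname{rank}(H-F)\le\ell$, every column of $Q$ has $\ell_1$-norm at most one, and $K=FQ$ has no zero diagonal entry. Their peak parameter $\nu>0$ is given by
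$$
\frac1{\nu^2}=\frac1{n^2}\sum_{i=1}^n\frac{\|F_i\|_2^2+\|K_i\|_2^2}{K_{ii}^2}.
$$

**Theorem 1.** *For any $H$, and any $F,Q,\ell$ as in Definition 1, a random input is recovered with probability at most*
$$
\frac{2\ell}{k}+\frac{16m^2}{\nu^2k}.
$$

Section VI contains the proof.

**Remark 1.** Suppose that each row of $H$ has norm $\sqrt n$ and an entry of modulus at least $\mu$, with these entries in distinct columns. Taking $F=H$ and a permutation matrix $Q$ gives $\nu\ge\mu/\sqrt2$. Thus order $\mu\sqrt k$ samples are necessary. This complements the sufficient conditions proportional to $\mu^2k$ in [1], [7].

**Corollary 1.** *Let $H$ be symmetric, with all but $\ell$ eigenvalues in $[1,\kappa]$. A random input is recovered with probability at most $2\ell/k+32\kappa m^2/(nk)$.*

*Proof:* Obtain $F$ by replacing the exceptional eigenvalues with $1$, and take $Q=I$. Then $F_{ii}\ge1$ and $\|F_i\|_2^2\le\kappa F_{ii}$, so $\nu^{-2}\le2\kappa/n$. ∎

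## IV. Binary Diffusion Model

From now on, $A$ is the adjacency matrix of an ER network with connection probability $b\le1/2$, and $d=nb$. We iterate the binary model of [1]:
$$
H=(I+\delta A)^t,
$$
where the integer $t\ge1$ and $\delta\in(0,1]$ are fixed. Probabilities include the choice of the network.

### A. Erdős–Rényi Random Network

Define
$$
m_t(k)=\begin{cases}
k+n/d^{t/2}+\sqrt{nk},& t\text{ even},\\[2pt]
k+n/d^{(t+1)/2}+\sqrt{nk/d},& t\text{ odd}.
\end{cases}
$$

**Theorem 2.** *Let $d\ge L_0$.*

1. *If $m\ge L_0\,m_t(k)$, then any fixed $k$-sparse input is recovered w.h.p.*
2. *If $m\le m_t(k)/L_0$, then w.h.p. a random input is not recovered.*
3. *If $m\le m_t(1)/L_0$, then any fixed nonzero input is w.h.p. not recovered.*

We prove this in Section VII. Part 3 includes non-negative inputs, so the effect does not come from cancellation between sources. The table lists the resulting exponent $\theta$ of the threshold $n^{\theta+o(1)}$ for one source.

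| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $d=n/2$ | 0 | 1/2 | 0 | 1/2 | 0 | 1/2 |
| $d=n^{1/3}$ | 2/3 | 2/3 | 1/3 | 1/2 | 1/3 | 1/2 |
| $d=n^{1/5}$ | 4/5 | 4/5 | 3/5 | 3/5 | 2/5 | 1/2 |

**Remark 2.** The parity effect has a simple origin. Remove the leading rank-one part of $H$ and scale the rows to unit length. For even $t$, walks that retrace their steps create a diagonal entry of order one. For odd $t$, such walks can at best end at a neighbor, and the largest entries are about $d^{-1/2}$. A false source explaining one sample is therefore about $\sqrt d$ times cheaper at even times.

**Remark 3.** We have $m_1(k)\asymp k+1/b$. This agrees with the Bernoulli bounds of [9], whose logarithmic factors are sharper. The contribution of Theorem 2 is the case $t\ge2$.

### B. Dense Network

Let $a_j$ be the moments of the semicircle law on $[-2,2]$. The odd moments vanish, and $a_{2j}=\binom{2j}{j}/(j+1)$. For even $t$, put
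$$
v_t=a_{2t}-a_t^2,\qquad c_t=a_t\sqrt{\frac{\pi}{2v_t}} .
$$
For example, $c_2=\sqrt{\pi/2}$ and $c_4=\sqrt{\pi/5}$.

**Theorem 3.** *Fix $b\in(0,1/2]$, an even $t$, and $\epsilon\in(0,1)$. Let $L_0\le k\le n/L_0$. W.h.p., a random input is recovered if $m\ge(1+\epsilon)c_t\sqrt{nk}$ and is not recovered if $m\le(1-\epsilon)c_t\sqrt{nk}$.*

The proof is in Section VIII. The constant depends on neither $b$ nor $\delta$.

## V. Sampling Design and Weighted Recovery

Ref. [1] proposes variable-density sampling as a way to save samples. Another option is to weight the objective, which is the remedy used for source problems in [10]. We consider
$$
(P_2)\qquad \min_{\alpha'}\ \sqrt{n/m}\,\|\alpha'_M\|_1+\|\alpha'_{M^c}\|_1\quad\text{s.t.}\quad H_M\alpha'=H_M\alpha .
$$

**Theorem 4.** *Fix $b\in(0,1/2]$ and an even $t$, and let $\alpha$ be a random input.*

1. *Let $k\to\infty$. Choose $M$ by any rule that may depend on the network but not on $\alpha$. If $|M|\le\sqrt{nk}/L_0$, then w.h.p. $(P_1)$ does not recover $\alpha$.*
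2. *Under uniform sampling with $m\ge L_0k$, w.h.p. $\alpha$ is the unique solution of $(P_2)$.*

This is proved in Section IX. It shows that the square-root barrier comes from the unweighted program, since far fewer samples determine the input.

## VI. Proof of Theorem 1

**Lemma 1.** *Fix $M$, $S$ and an $m\times m$ matrix $J$. There is an orthogonal projection $P$ on $\mathbb R^S$, independent of $\sigma$ and of corank at most $\ell+\operatorname{rank}(I-K_{MM}J)$, such that recovery implies*
$$
\|P\sigma\|_2^2\le\|JF_{MS}P\sigma\|_1 .
$$

*Proof:* Write the certificate in (D) as $\gamma=F_M^*\lambda+w$, with $w$ in the row space of $H-F$. The vector
$$
z=(Q^*\gamma)_M=K_{MM}^*\lambda+(Q^*w)_M
$$
satisfies $\|z\|_\infty\le1$. Substitution in $\sigma=F_{MS}^*\lambda+w_S$ gives
$$
\sigma=F_{MS}^*J^*z+\big[w_S-F_{MS}^*J^*(Q^*w)_M\big]+F_{MS}^*(I-K_{MM}J)^*\lambda .
$$
As $w$ and $\lambda$ vary, the last two terms stay in a fixed subspace of dimension at most $\ell+\operatorname{rank}(I-K_{MM}J)$. Let $P$ project onto its orthogonal complement, and take the inner product with $P\sigma$. ∎

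Dividing row $i$ of both $H$ and $F$ by $K_{ii}$ changes neither $(P_1)$ nor $\nu$, so assume $K_{ii}=1$. Form $J$ from the singular value decomposition of $K_{MM}$ by inverting the singular values that are at least $1/2$ and discarding the other $\ell'$ values. Then $\|J\|\le2$ and $\operatorname{rank}(I-K_{MM}J)=\ell'$. Also $\|K^\circ_{MM}x\|_2\ge\|x\|_2/2$ on a subspace of dimension $\ell'$, so $\ell'\le4\|K^\circ_{MM}\|_F^2$.

By Lemma 1, recovery implies
$$
\|(I-P)\sigma\|_2^2\ge k/2\qquad\text{or}\qquad \|F_{MS}P\sigma\|_2^2\ge k^2/(16m).
$$
Averaged over the signs, the two left-hand sides are at most $\ell+\ell'$ and $\|F_{MS}\|_F^2$. Markov's inequality and averaging over $S$ give, for every fixed $M$,
$$
\mathbb P(\text{recovery})\le\frac{2\ell+8\|K^\circ_{MM}\|_F^2+16\rho\|F_M\|_F^2}{k}. \tag{1}
$$
For uniform $M$, we have $\mathbb E\|K^\circ_{MM}\|_F^2\le\rho^2\|K\|_F^2$ and $\mathbb E\|F_M\|_F^2=\rho\|F\|_F^2$. The theorem follows. ∎

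## VII. Proof of Theorem 2

We build the dual certificate from non-backtracking walks, which avoid the large entries described in Remark 2. Their connection with Chebyshev polynomials is classical [12], and related walk counts are used in community detection [13]. Moment estimates such as our bound on $Y^r\mathbf 1$ appear in [14].

We first record two known inequalities. For an $n\times n$ matrix $X$, put
$$
\Theta_\tau(X)=\tau\|X\|+\sqrt\tau\big(\|X\|_{1\to2}+\|X^*\|_{1\to2}\big)+\|X^\circ\|_{\max}.
$$

**Lemma 2 (Random Subsets).** *Let $T$ be a uniformly random set of $\tau n$ vertices. For fixed $x\in\mathbb R^n$, with probability at least $1-n^{-5}$,*
$$
\Big|\sum_{i\in T}x_i-\tau\sum_ix_i\Big|\le C\log n\,\big(\sqrt\tau\|x\|_2+\|x\|_\infty\big), \tag{2}
$$
$$
\|x_T\|_p\le C\log n\,\big(\tau^{1/p}\|x\|_p+\|x\|_\infty\big),\qquad p=1,2. \tag{3}
$$
*For fixed $X$, with probability at least $1-216/n$,*
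$$
\|X^\circ_{TT}\|\le C\log n\;\Theta_\tau(X). \tag{4}
$$

Inequality (2) is Bernstein's inequality, which holds without replacement by [15, Theorem 4]. Applying it to $|x_i|^p$ gives (3). Inequality (4) is the uniform case of [16, Theorem 3].

Let $e=\mathbf 1/\sqrt n$, $\varsigma=\sqrt{d(1-b)}$ and $Y=(A-\mathbb EA)/\varsigma$. After dividing $H$ by a scalar, we may write
$$
H=(Y+\zeta I+fee^*)^t,\qquad f=\frac d\varsigma\asymp\sqrt d,\qquad 0<\zeta=\frac{1-\delta b}{\delta\varsigma}\le\frac C{\sqrt d}.
$$
We have $|Y_{ij}|\le d^{-1/2}$ and $\mathbb E|Y_{ij}|^q\le n^{-1}d^{1-q/2}$ for $q\ge2$. W.h.p., for all $i$,
$$
\|Y\|\le C,\quad |d_i-d|\le L\sqrt d,\quad \sum_jY_{ij}^2=1+O(L/\sqrt d),\quad \sum_j|Y_{ij}|\le C\sqrt d. \tag{5}
$$
The first bound is [17, Theorem 5.2], and the others follow from Bernstein's inequality.

Write $\langle p\rangle$ for the semicircle average of a polynomial $p$. The polynomials $U_0=1$, $U_1=x$, $U_{r+1}=xU_r-U_{r-1}$ are orthonormal for this average.

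### A. Walk Estimates

The weight of a walk $i_0,\dots,i_r$ in the complete graph is $\prod_lY_{i_li_{l+1}}$. The walk is *non-backtracking* if $i_{l+1}\ne i_{l-1}$ for all $l$. Let $(N_r)_{ij}$ be the total weight of such walks of length $r$ from $i$ to $j$, with $N_0=I$.

**Lemma 3.** *For each fixed $r\ge1$, w.h.p.:*

- *(a) $\|N_r-U_r(Y)\|\le L/\sqrt d$.*
- *(b) $\|N_r\|_{\max}\le L(d^{-r/2}+n^{-1/2})$.*
- *(c) Every entry of $Y^r$ is at least $-L/\sqrt n$.*
- *(d) $\|Y^r\mathbf 1\|_\infty\le L$ and $|e^*N_re|\le L/\sqrt n$.*

*Proof:* (a) Define $N_r^{[q]}$ like $N_r$, but with the weight of the first edge raised to the power $q$. Put $N_0^{[q]}=0$ for $q\ge3$, and $\Delta_q=\operatorname{diag}(\sum_jY_{ij}^q)$. Separating the walks whose second step reverses the first gives
$$
N_{r+1}^{[q]}=N_1^{[q]}N_r-\Delta_{q+1}N_{r-1}+N_{r-1}^{[q+2]}\qquad(r\ge1).
$$
By (5), $\|\Delta_2-I\|\le L/\sqrt d$, and $\sum_j|Y_{ij}|^q\le2/\sqrt d$ for $q\ge3$. Induction on $r$ proves (a) together with $\sup_{q\ge3}\|N_r^{[q]}\|\le C/\sqrt d$.

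(b) Repeatedly erasing immediate reversals reduces each walk to a unique non-backtracking walk. Let $N_{r,s}$ collect the walks of length $r$ whose reduction has length $s$. Then $N_{r,r}=N_r$ and $Y^r=\sum_sN_{r,s}$. We prove, for $s\ge1$, that
$$
\|N_{r,s}\|_{\max}\le L(d^{-s/2}+n^{-1/2}). \tag{6}
$$

Let $p=2\lceil\log n\rceil$, and expand $\mathbb E(N_{r,s})_{ij}^p$ over $p$-tuples of walks. There are at most $(pr+2)^{pr}$ patterns of coincidences among their vertices. Suppose that the union of the walks has $a$ edges and $w$ vertices other than $i,j$. The pattern contributes zero unless every edge is used at least twice. In that case $a\le pr/2$, and it contributes at most
$$
n^{w-a}d^{\,a-pr/2}. \tag{7}
$$

Let $a',w'$ be the corresponding counts for the union of the reductions. Starting from $\{i,j\}$, add the reductions one at a time. Each new vertex is first reached by a new edge. The step that follows the discovery of the last new vertex uses one more new edge, because it cannot backtrack. Hence a reduction that adds any edges adds more edges than vertices. It adds at most $s$ edges, so $a'-w'\ge a'/s$.

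The full union is connected, so $a-w\ge a'-w'$. Each walk has at most $(r-s)/2$ edges outside its reduction, so $a\le a'+p(r-s)/2$. Therefore (7) is at most
$$
n^{-a'/s}d^{\min(a'-ps/2,\,0)}\le\max(d^{-ps/2},n^{-p/2}).
$$
Markov's inequality and a union bound prove (6).

(c) If $d^s\ge n$, then (6) bounds the entries of $N_{r,s}$ by $L/\sqrt n$. Suppose $d^s<n$. A walk is obtained from its reduction by inserting steps followed by their reversals. Each insertion multiplies the weight by some $Y_{ij}^2$. By (5), the walks with a given reduction have total weight equal to its weight times a factor in $[0,C]$.

A reduction of negative weight uses a non-edge of the network, where $|Y_{ij}|\le C\sqrt d/n$. Summing over its other steps with (5), the negative contribution to any entry is at most $Cd^{s/2}/n\le C/\sqrt n$.

(d) For $\mathbb E(Y^r\mathbf 1)_i^p$, use (7) with $w$ counting the vertices other than $i$. Connectivity gives $w\le a$, so each pattern contributes at most one, and we conclude as in (b).

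For $\mathbb E(\mathbf 1^*N_r\mathbf 1)^2$, let $w$ count all vertices. If the two walks meet, then $w\le a+1$. Otherwise, each walk in a contributing pair repeats an edge, and so contains a cycle because it is non-backtracking. Then $w\le a$. The second moment is thus at most $Cn$, and Chebyshev's inequality applies. ∎

Expanding in the basis $U_r$, we obtain for polynomials $p$ of bounded degree and with bounded coefficients
$$
\|p(Y)-\langle p\rangle I\|_{\max}\le L/\sqrt d,\qquad |e^*p(Y)e-\langle p\rangle|\le L/\sqrt d. \tag{8}
$$

### B. Rank-One Decomposition

Put $h=1$ for even $t$ and $h=d^{-1/2}$ for odd $t$, and let $\psi=d^{-t/2}+n^{-1/2}$. Then $\psi\le2h$ and $m_t(1)=1+nh\psi$. Define
$$
\Lambda=e^*He,\qquad g=H\mathbf 1/\Lambda,\qquad F=H-\Lambda gg^*/n .
$$
The matrix $F$ is symmetric, and $F\mathbf 1=0$.

**Lemma 4.** *W.h.p., for all $i$:*

- *(a) $\Lambda\asymp d^{t/2}$ and $g_i=d_i/d+O(L/d)=1+O(L/\sqrt d)$.*
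- *(b) $\|F\|\le C$, and $F=(Y+\zeta I)^t+R$ with $\|R\|_{\max}+\|RY\|_{\max}\le L/n$.*
- *(c) $\|F\|_{\max}\le Lh$, $\ \|F_i\|_1\le C/\psi$, and $\|FN_t-I\|_{\max}\le L/\sqrt d$.*

*Proof:* Let $W=\operatorname{span}\{U_r(Y)e:r\le t+1\}$. By (8) and Lemma 3(d), the spanning vectors have Gram matrix $I+o(1)$ and entries $O(L/\sqrt n)$. Thus $\|x\|_\infty\le L\|x\|_2/\sqrt n$ on $W$. Consequently, $\|X\|_{\max}\le L\|X\|/n$ whenever the rows and columns of $X$ lie in $W$.

Expanding in powers of $f$ gives $He=f^t(e+Ye/f+w)$, where $w\in W$ and $\|w\|_2\le L/d$. Hence $\Lambda=f^t(1+O(L/d))$. Since $(Y\mathbf 1)_i/f=(d_i-d+b)/d$, we obtain (a).

By interlacing, $H=\theta uu^*+O(1)$ in operator norm, where $u$ is a unit vector and $\theta=(1+o(1))f^t$. It follows that $He=\theta\langle u,e\rangle u+O(1)$ and $\Lambda=\theta\langle u,e\rangle^2+O(1)$. In particular $|\langle u,e\rangle|\to1$, and
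$$
\Lambda gg^*/n=Hee^*H/\Lambda=\theta uu^*+O(1).
$$
So $\|F\|\le C$ and $\|R\|\le C$. The symmetric matrix $R$ has range in $\operatorname{span}\{Y^re:r\le t\}$. The first paragraph therefore applies to $R$ and $RY$, proving (b).

The first and last bounds in (c) follow from (b), (8) and Lemma 3(a), because $\langle(x+\zeta)^t\rangle=O(h)$ and $\langle(x+\zeta)^tU_t\rangle=1$. Finally, $H$ and $\Lambda gg^*/n$ are non-negative with row sums $\Lambda g_i$. Together with $\|F\|\le C$, this gives $\|F_i\|_1\le C\min(d^{t/2},\sqrt n)\le C/\psi$. ∎

For the rest of this section, fix a network satisfying these estimates.

### C. Dual Certification

The next lemma is the standard argument for random supports and signs [7], [18], in a non-symmetric form (compare [16]).

**Lemma 5.** *Let the columns of a fixed $n\times n$ matrix $B$ lie in the row space of the measurement matrix. If $\min_iB_{ii}\ge c$ and $\Theta_{k/n}(B)\le(\log n)^{-3}$, then a random input is recovered w.h.p.*

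*Proof:* By (4) and (3), w.h.p. $\|B_{SS}^{-1}\|\le C$ and $\|B_{iS}\|_2\le C(\log n)^{-2}$ for all $i\notin S$. Invertibility of $B_{SS}$ implies that the measurement columns indexed by $S$ are independent. The vector $\gamma=B_{\cdot S}B_{SS}^{-1}\sigma$ equals $\sigma$ on $S$. Hoeffding's inequality and a union bound give $\|\gamma_{S^c}\|_\infty<1$ w.h.p. Thus (D) holds. ∎

*Proof of part 1:* Let $\Pi$ project $\mathbb R^M$ onto $g_M^\perp$, and set
$$
B=\rho^{-1}H_M^*\Pi(N_t)_M=\rho^{-1}F_M^*\Pi(N_t)_M,\qquad \eta=\sqrt{m_t(k)/m}+d^{-1/2}.
$$
By (2), Lemma 3(b) and Lemma 4(c), w.h.p.
$$
\|\rho^{-1}F_M^*(N_t)_M-I\|_{\max}\le L\big(d^{-1/2}+\psi/\sqrt\rho+h\psi/\rho\big)\le L\eta .
$$
Since $F\mathbf 1=0$, we have $\|Fg\|_\infty\le C\|g-\mathbf 1\|_2\le L\sqrt{n/d}$. Another application of (2) gives
$$
|\langle F_{Mi},g_M\rangle|\le L\big(\rho\sqrt{n/d}+\sqrt\rho+h\big)\le L\eta\rho\sqrt n,
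$$
$$
|\langle (N_t)_{Mj},g_M\rangle|\le L\big(\rho\sqrt n+\sqrt\rho+\psi\big)\le L\rho\sqrt n .
$$
As $\|g_M\|_2^2\ge\rho n/2$, inserting $\Pi$ changes each entry by at most $L\eta$. Hence $\|B-I\|_{\max}\le L\eta$.

Moreover, $\|B\|\le C/\rho$. By (3), all rows and columns of $B$ have norm at most $L(\sqrt\rho+h)/\rho$. Therefore
$$
\Theta_{k/n}(B)\le L\big(k/m+\sqrt{k/m}+h\sqrt{nk}/m+\eta\big)\le L\eta,
$$
and Lemma 5 recovers a random input.

The law of the network and of $M$ is invariant under relabeling. The probability of recovering a fixed input thus depends only on its numbers of positive and negative entries. By monotonicity, it is non-increasing in both. A random input with $k\lceil\log n\rceil$ sources has w.h.p. at least $k$ of each sign. Applying the result to that input, with a larger $C_0$, proves part 1. ∎

### D. False Sources

Take $Q=I$ for even $t$, and $Q=(A+bI)\operatorname{diag}(d_i+b)^{-1}$ for odd $t$. Its columns are probability vectors, and its row sums are at most $2$. For odd $t$, the identity $Fe=0$ gives $FQ=FY\operatorname{diag}(\varsigma/(d_i+b))$. In both cases, (8) and Lemma 4 show that $K=FQ$ satisfies
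$$
ch\le K_{ii}\le Ch,\qquad \|K\|\le Ch,\qquad \|K^\circ\|_{\max}\le Lh/\sqrt d, \tag{9}
$$
and that its rows and columns have $\ell_1$-norm at most $C/\psi$.

*Proof of part 3:* By monotonicity and relabeling, it suffices to treat one positive source at a uniformly random vertex $s$. Now put $\eta=m/(nh\psi)+d^{-1/2}$. The hypothesis gives $L\eta=o(1)$.

Write $K_{MM}=\Delta+E$, where $\Delta$ is its diagonal part. By (3) and (9), w.h.p. all rows and columns of $E$ have $\ell_1$-norm at most $L\eta h$. Thus $K_{MM}^{-1}$ has norm at most $C/h$ on both $\ell_1$ and $\ell_\infty$. Also, all entries of $q=K_{MM}^{-1}g_M$ lie in $[c/h,C/h]$.

Let $y=F_{Ms}$ and $w=K_{MM}^{-1}y$. Since $\mathbb E\|y\|_1\le C\rho/\psi\le C\eta h$, w.h.p. $\|w\|_1\le L\eta$.

Suppose that the source is recovered, and write its certificate as $\gamma=\beta g+F_M^*\lambda$. Put $z=K_{MM}^*\lambda$ and $\bar g=Q^*g$. Then $\beta=\Lambda\langle q,z\rangle/n$ and $\bar g_i=1+O(L/\sqrt d)$. The conditions $\|Q^*\gamma\|_\infty\le1$ and $\gamma_s=1$ give
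$$
|\beta\bar g_i+z_i|\le1=\beta g_s+\langle w,z\rangle\qquad(i\in M). \tag{10}
$$

*Case 1: $d^t\le n$.* Here $|\beta|\le C\rho d^{t/2}\|z\|_\infty/h\le C\eta\|z\|_\infty$. The inequality in (10) gives $\|z\|_\infty\le2$. The equality then gives $1\le L\eta$, a contradiction.

*Case 2: $d^t>n$.* Here $m\le2\eta h\sqrt n$, so $\rho\le n^{-1/2}$. We first show that w.h.p.
$$
w_i\ge-L\eta/m\qquad(i\in M). \tag{11}
$$
We have $w=\Delta^{-1}y-K_{MM}^{-1}E\Delta^{-1}y$, and $y_i\ge-L/\sqrt n$ by Lemmas 3(c) and 4(b). Put $X=K^\circ\operatorname{diag}(K_{ii})^{-1}$, so that $\|X\|\le C$. Let $p_j\le\rho^j$ be the probability that $j$ given vertices are all sampled. For each $s$,
$$
\mathbb E\|E\Delta^{-1}y\|_2^2=(p_2-p_3)\sum_{i,j}X_{ij}^2F_{js}^2+p_3\|XF_{\cdot s}\|_2^2\le C\rho^2 .
$$
Hence w.h.p. $w_i\ge-L/(h\sqrt n)$ for all $i\in M$, which implies (11).

If $\beta\le0$, then (10) gives $1+|\beta|/2\le\langle w,z\rangle\le L\eta(1+2|\beta|)$, which is impossible. So $\beta>0$, and $\langle q,z\rangle>0$. The entries of $q$ are positive and comparable, so $z_+=\max_iz_i$ is positive and $\|z\|_1\le Cmz_+$. Separating the positive and negative entries of $w$ and using (11), we get
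$$
\langle w,z\rangle\le\|w\|_1z_++(L\eta/m)\|z\|_1\le L\eta z_+ .
$$
At an index attaining $z_+$, (10) gives $z_+\le\beta(g_s-\bar g_i)+L\eta z_+$. Thus $z_+\le L\beta/\sqrt d$.

We now find a vertex at which $\gamma$ exceeds $\gamma_s$. Two degrees share only one edge variable. By the central limit theorem and Chebyshev's inequality, the empirical law of $(d_j-d)/\varsigma$ converges in probability to the standard normal law. So w.h.p., over the network and $s$, the set $V=\{j:d_j\ge d_s+\sqrt d\}$ has at least $n/\log n$ elements. By Lemma 4(a), $g_j-g_s\ge1/(2\sqrt d)$ on $V$. Also,
$$
\|F_M^*\lambda\|_1\le C\|\lambda\|_1/\psi\le Cmz_+/(h\psi)\le C\eta nz_+ .
$$
Some $j\in V$ therefore satisfies $|(F_M^*\lambda)_j|\le L\eta z_+$. At this vertex,
$$
\gamma_j-\gamma_s\ge\frac{\beta}{2\sqrt d}-L\eta z_+>0,
$$
contradicting $\|\gamma\|_\infty=\gamma_s$. ∎

*Proof of part 2:* If $k\le\log n$, then $m_t(k)\le m_t(1)\log n$, and part 3 applies after enlarging $C_0$. Let $k>\log n$. Since $m_t(k)\le k+m_t(1)+h\sqrt{nk}$, one of the following holds.

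- $m<k$. Then $H_{MS}$ is not injective.
- $m\le3m_t(1)/L_0$. Then part 3 applies in the same way.
- $m\le3h\sqrt{nk}/L_0$. By (9) and $\|F\|\le C$, we have $\nu\ge ch\sqrt n$. Theorem 1 with $\ell=1$ bounds the probability of recovery by $2/k+C/L_0^2$. ∎

## VIII. Proof of Theorem 3

We use four known facts. Below, $Z$ is a standard normal variable, and $\Xi$ is a matrix with $m$ rows whose entries are independent, centered, of unit variance and bounded by a constant.

- **(F1)** For all $x$ and $\beta$, $\big|\mathbb E|\Xi_ix+\beta|-\mathbb E|\|x\|_2Z+\beta|\big|\le C\|x\|_\infty$. This is the Berry–Esseen bound in Wasserstein distance [19, Ch. 3].
- **(F2)** A convex $a$-Lipschitz function of independent signs has variance at most $Ca^2$ [20, Theorem 5.2.16].
- **(F3)** For a bounded set $T$ and a standard Gaussian vector $G$, $\mathbb E\sup_{x\in T}\big|\|\Xi x\|_2-\sqrt m\|x\|_2\big|\le C\,\mathbb E\sup_{x\in T}|\langle G,x\rangle|$ [20, Theorem 9.1.1].
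- **(F4)** For fixed $b$, there is $c>0$ such that w.h.p. $\|Yx\|_2\ge c$ for all unit $x$ within distance $c$ of a $cn$-sparse vector [21, Sec. 4].

By monotonicity, we may take $m=(1\pm\epsilon)c_t\sqrt{nk}+O(1)$. Then $\rho\asymp k/m\asymp\sqrt{k/n}$, so $L\sqrt\rho=o(1)$. Also $L/\sqrt k=o(1)$, and w.h.p. $|M\cap S|=o(k)$. Since $d\asymp n$, (8) and Lemma 4(b) give
$$
\|F-a_tI\|_{\max}\le L/\sqrt n,\qquad \|(F^\circ)^2-v_tI\|_{\max}\le L/\sqrt n . \tag{12}
$$

### A. Failure Below the Threshold

Given its size, $M\cup S$ is uniformly distributed. By (4) and (12), the principal submatrix of $F-a_tI$ on this set has norm at most $L\sqrt\rho$. By (2) and (12), $\|F^\circ_{iS}\|_2^2\le(v_t+o(1))k/n$ for all $i$.

Delete the sources in $M$, which leaves $k-o(k)$ of them. By monotonicity it suffices to prove failure for the remaining input, for which we keep the notation $S,\sigma$. We now have
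$$
\|F_{MM}^{-1}-a_t^{-1}I\|\le L\sqrt\rho,\qquad\|F_{MS}\|\le L\sqrt\rho .
$$
Apply Lemma 1 with $Q=I$ and $J=F_{MM}^{-1}$. The projection has corank at most one, so w.h.p. $\|(I-P)\sigma\|_2\le\log n$. Recovery would therefore imply
$$
k-o(k)\le a_t^{-1}\|F_{MS}\sigma\|_1+L\sqrt m\big(\rho\sqrt k+\sqrt\rho\big)=a_t^{-1}\|F_{MS}\sigma\|_1+o(k). \tag{13}
$$
By (F1),
$$
\mathbb E_\sigma\|F_{MS}\sigma\|_1\le(1+o(1))\,m\sqrt{\frac{2v_tk}{\pi n}}=(1-\epsilon+o(1))\,a_tk .
$$
This convex function of $\sigma$ has Lipschitz constant at most $\sqrt m\|F_{MS}\|\le L\sqrt k=o(k)$. By (F2), (13) fails w.h.p.

### B. Recovery Above the Threshold

Discard the samples in $S$. The remaining set $M$ is still uniform given its size, and $m=(1+\epsilon-o(1))c_t\sqrt{nk}$. Put
$$
X=Y_{M^cM^c},\qquad \Xi=\sqrt n\,Y_{MM^c},\qquad \mathcal C=\{x\in\mathbb R^{M^c}:\|x\|_2=1,\ \|x\|_1\le2\sqrt k\}.
$$
Given $M$ and $S$, the objects $X$, $\Xi$ and $\sigma$ are independent. We extend $\sigma$ by zeros to $M^c$.

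*Step 1: reduction to independent rows.* Splitting each walk at its last visit to $M$ gives
$$
\sqrt n\,(Y^t)_{MM^c}=\sum_{j=0}^{t-1}(Y^{t-1-j})_{MM}\,\Xi X^j .
$$
By (4) and (8), $\|(Y^j)_{MM}-a_jI\|=o(1)$. For $T=X^j\mathcal C$, the Gaussian supremum in (F3) is at most $C\sqrt{k\log n}=o(\sqrt m)$. Hence w.h.p. $\|\Xi X^jx\|_2\le C\sqrt m$ on $\mathcal C$.

Moreover, $\|(Y+\zeta I)^t-Y^t\|\le C/\sqrt n$, and $\|R_{MM^c}x\|_2\le L\sqrt{mk}/n$ on $\mathcal C$. With the polynomial $q(z)=\sum_{j<t}a_{t-1-j}z^j$, we obtain
$$
\sup_{x\in\mathcal C}\|\sqrt n\,F_{MM^c}x-\Xi q(X)x\|_2=o(\sqrt m). \tag{14}
$$

*Step 2: the vector $\xi=q(X)x$.* Define a linear map on polynomials by $\mathcal D1=0$ and $\mathcal D(zp)=z\mathcal Dp+\langle p\rangle$. It sends $z^t$ to $q$. By the recurrence, it sends $U_r$ to $U_{r-1}$ for $r\ge1$. Parseval's identity then gives $\langle q^2\rangle=a_{2t}-a_t^2=v_t$.

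The polynomial $q$ is odd, has non-negative coefficients, and has linear coefficient at least one. Hence $|q(z)|\ge|z|$ on $\mathbb R$.

Up to a factor $1+o(1)$, $X$ is the matrix $Y$ of an ER network on $M^c$. Each $x\in\mathcal C$ is within $C\sqrt{k/n}=o(1)$ of a $c|M^c|$-sparse vector. Thus (F4) and (8) give, uniformly on $\mathcal C$,
$$
\|\xi\|_2\ge c,\qquad\|\xi\|_\infty\le L\sqrt{k/n}=o(1). \tag{15}
$$
By (8), $\|q(X)^2-v'I\|_{\max}\le L/\sqrt n$ for a scalar $v'=v_t+o(1)$. Hoeffding's inequality gives $\|(q(X)^2-v'I)\sigma\|_\infty\le L\sqrt{k/n}=o(1)$. It follows that
$$
\|q(X)\sigma\|_2^2=(v_t+o(1))k,\qquad \langle\xi,q(X)\sigma\rangle=v'\langle x,\sigma\rangle+o(\sqrt k).
$$
By the Cauchy–Schwarz inequality and (15),
$$
|\langle\sigma,x\rangle|\le(1+o(1))\sqrt{k/v_t}\,\|\xi\|_2 . \tag{16}
$$

*Step 3: a uniform $\ell_1$ estimate.* Condition on $X$, and let $\chi\in\{\pm1\}^m$ be an independent uniform sign vector. Symmetrization and the contraction principle [20, Ch. 6] give
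$$
\mathbb E\sup_{x\in\mathcal C,\ \beta\in\mathbb R}\frac{\big|\|\Xi\xi+\beta\mathbf 1\|_1-\mathbb E\|\Xi\xi+\beta\mathbf 1\|_1\big|}{1+|\beta|}\le C\big(\sqrt k\,\mathbb E\|q(X)\Xi^*\chi\|_\infty+\sqrt m\big).
$$
Each coordinate of $q(X)\Xi^*\chi$ is sub-Gaussian with parameter $C\sqrt m$. The right-hand side is therefore at most $C\sqrt{km\log n}=o(m)$. By (F1) and (15), w.h.p. and uniformly in $x$ and $\beta$,
$$
\frac1m\|\Xi\xi+\beta\mathbf 1\|_1\ge\max\big(|\beta|,\sqrt{2/\pi}\,\|\xi\|_2\big)-o(1)(1+|\beta|). \tag{17}
$$

*Step 4: the null space.* Suppose that $w$ violates (N). Then $w_S\ne0$ and $\|w_{S^c}\|_1\le\|w_S\|_1$, so after scaling $x=w_{M^c}$ lies in $\mathcal C$. For some scalar $\beta$, the equation $H_Mw=0$ reads
$$
F_{MM}w_M+F_{MM^c}x+\beta g_M/\sqrt n=0 .
$$
We have $\|F_{MM}-a_tI\|=o(1)$ by (4) and (12), and $\|g-\mathbf 1\|_\infty=o(1)$. By (14), the vector $-a_t\sqrt n\,w_M$ thus differs from $\Xi\xi+\beta\mathbf 1$ by $o(\sqrt m)(1+|\beta|)$ in Euclidean norm. The difference in $\ell_1$-norm is $o(m)(1+|\beta|)$.

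By (15), the maximum in (17) is at least $c(1+|\beta|)$, so it absorbs the errors. Hence
$$
\|w_M\|_1\ge(1-o(1))\frac{m}{a_t\sqrt n}\sqrt{\frac2\pi}\,\|\xi\|_2=(1+\epsilon-o(1))\sqrt{k/v_t}\,\|\xi\|_2 .
$$
With (16), this gives $\|w_{S^c}\|_1\ge\|w_M\|_1>|\langle\sigma,w_S\rangle|$, a contradiction. ∎

## IX. Proof of Theorem 4

For part 1, apply (1) with $Q=I$ and $\ell=1$, after dividing row $i$ by $F_{ii}$. By (12), the bounds $\|K^\circ_{MM}\|_F^2\le Lm^2/n$ and $\|F_M\|_F^2\le Cm$ hold for all $M$ simultaneously. The probability of recovery is thus at most $2/k+Lm^2/(nk)+o(1)=o(1)$.

For part 2, let $\Omega$ be the diagonal matrix of weights. Then $(P_2)$ is $(P_1)$ for the matrix $H_M\Omega^{-1}$ and the input $\Omega\alpha$, which has the same support and signs as $\alpha$. With $\Pi$ as in Section VII-C, set
$$
\Phi=\rho^{-1/2}F_M\Omega^{-1},\qquad B=\Phi^*\Pi\Phi .
$$
The columns of $B$ lie in the row space of $H_M\Omega^{-1}$. For $j\notin M$, column $j$ of $\Phi$ is $\rho^{-1/2}F^\circ_{Mj}$, whose entries are $O(L/\sqrt m)$. For $j\in M$, it is $F^\circ_{Mj}$ plus $F_{jj}$ times the $j$th coordinate vector.

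By (2), (12) and $\|Fg\|_\infty\le L$, w.h.p.
$$
\|\rho^{-1}(F^\circ_M)^*F^\circ_M-v_tI\|_{\max}\le L/\sqrt m,\qquad\|\Phi^*g_M\|_\infty\le L .
$$
Hence $\Phi^*\Phi$ has diagonal entries in $[c,C]$ and off-diagonal entries $O(L/\sqrt m)$. Inserting $\Pi$ changes them by $O(L/m)$. Since $\|\Phi\|\le C/\sqrt\rho$, we also have $\|B\|\le C/\rho$ and $\|B\|_{1\to2}\le C/\sqrt\rho$. Thus $\Theta_{k/n}(B)\le L\sqrt{k/m}$, and Lemma 5 applies. ∎

## X. Conclusion

On ER networks, the number of samples needed for $\ell_1$ recovery is not monotone in the diffusion time. We determined it up to logarithmic factors for every fixed number of steps, and with its exact constant for even times on dense networks. In the latter setting, no choice of sampling set removes the square-root barrier, whereas one weight on the sampled vertices does.

Several cases remain open. Our ER results require a fixed $t$ and at least polylogarithmic degree. For non-negative inputs with many sources, we proved only the lower bound $k+m_t(1)$, up to logarithmic factors, which can be smaller than $m_t(k)$. The ER results are also asymptotic and noiseless, and we have not tested them numerically.

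## References

[1] Y. Lai, L. Chai, and J. Xu, "On random sampling of diffused graph signals with sparse inputs on vertex domain," arXiv:2412.20041.

[2] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[3] L. Huang, D. Needell, and S. Tang, "Robust recovery of bandlimited graph signals via randomized dynamical sampling," arXiv:2109.14079.

[4] L. Huang, D. Li, S. Tang, and Q. Yao, "Random space-time sampling and reconstruction of sparse bandlimited graph diffusion field," arXiv:2410.18005.

[5] D. Ramírez, A. G. Marques, and S. Segarra, "Graph-signal reconstruction and blind deconvolution for diffused sparse inputs," in *Proc. IEEE ICASSP*, 2017.

[6] B. G. Bodmann and J. J. May, "Deconvolution on graphs via linear programming," arXiv:2305.02635.

[7] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, vol. 23, 2007.

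[8] R. Kueng and D. Gross, "RIPless compressed sensing from anisotropic measurements," *Linear Algebra Appl.*, vol. 441, 2014.

[9] P. Abdalla, "Robust sparse recovery with sparse Bernoulli matrices via expanders," arXiv:2112.14148.

[10] O. L. Elvetun and B. F. Nielsen, "Weighted sparsity regularization for source identification for elliptic PDEs," arXiv:2012.11280.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] S. Sodin, "Random matrices, nonbacktracking walks, and orthogonal polynomials," *J. Math. Phys.*, vol. 48, 2007.

[13] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," in *Proc. ACM STOC*, 2014.

[14] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, "Spectral statistics of Erdős–Rényi graphs I: Local semicircle law," *Ann. Probab.*, vol. 41, 2013.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

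[16] S. Ruetz and K. Schnass, "Submatrices with non-uniformly selected random supports and insights into sparse approximation," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021. Numbering as in arXiv:2012.02082.

[17] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[18] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[19] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] R. Vershynin, "Invertibility of symmetric random matrices," *Random Structures Algorithms*, vol. 44, 2014.
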